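# A smoothing method for P\*(κ)-LCP whose complexity bound depends only on the matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a smoothing algorithm for feasible linear complementarity problems with a $P_*(\kappa)$ matrix $M$ of order $n$. For every $q$ and every $\epsilon>0$, it finds $x$ with $\|\min\{x,Mx+q\}\|_\infty\le\epsilon$ in
$$O\big(\sqrt{1+\kappa}\;n^{3/2}\log(2n\chi)\big)$$
Newton iterations, where $\chi$ is the circuit imbalance of the matrix $(M,-I)$. A Newton iteration consists of one matrix factorization and $O(\log(2+\kappa))$ back substitutions, in exact real arithmetic. The bound does not involve $\epsilon$, $q$ or an initial point, and neither $\kappa$ nor $\chi$ has to be known. For integer data, an exact solution is obtained within the same bound.

## 1 Introduction

Given an $n\times n$ matrix $M$ and $q\in\mathbb R^n$, the problem LCP$(q,M)$ asks for $(x,y)$ such that
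$$y=Mx+q,\qquad (x,y)\ge(0,0),\qquad x_iy_i=0\quad(i\in N),\tag{1.1}$$
where $N=\{1,\dots,n\}$. We call $(x,Mx+q)$ an *$\epsilon$-solution* if $\|\min\{x,Mx+q\}\|_\infty\le\epsilon$. We work under the following condition.

**Condition 1.1.**

(i) *$M$ is a $P_*(\kappa)$ matrix. That is, with $K:=1+4\kappa\ge 1$ and $\psi(t):=\max\{t,Kt\}$,*
$$\sum_{i\in N}\psi(\xi_i[M\xi]_i)\ge0\qquad(\xi\in\mathbb R^n).\tag{1.2}$$

(ii) *There is $x\ge0$ with $Mx+q\ge0$.*

We take $\kappa$ to be the least value for which (1.2) holds. Under Condition 1.1 a solution exists, because $P_*$ matrices are row sufficient [GC95] and a feasible row sufficient LCP is solvable [CPV89].

Our Newton steps use the Chen–Harker–Kanzow–Smale function
$$\phi(\mu,a,b)=a+b-\sqrt{(a-b)^2+4\mu^2}.$$
A smoothing method based on $\phi$ was analyzed for monotone LCP in [HIY00]. It was extended in [Src] to $P_*(\kappa)$-LCP with a feasible interior point. The bound in [Src, Theorem 4.3] grows polynomially in $\kappa$, $n$, $1/\epsilon$, and a number that depends on the problem and the initial point.

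Bounds logarithmic in the accuracy are also known. A smoothing method for symmetric cone programming achieves one in [DDLZ26]. For rational $P_*(\kappa)$-LCP of encoding length $L$, the classical interior-point bound is $O((1+\kappa)\sqrt n\,L)$ [KMNY91]. It was recently improved in [MVV26] to
$$O\big(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\}\,(L+\log(2+\kappa))\big)$$
linear system solves. All these bounds grow with the required accuracy or with the size of $q$.

We remove both dependences. Let
$$\mathcal A=\{(x,y):y=Mx+q\},\qquad \mathcal L=\{(x,y):y=Mx\}.$$
A nonzero $g\in\mathcal L$ of minimal support is called *elementary*. The *circuit imbalance* $\chi\ge1$ is the largest ratio $|g_k/g_l|$ of nonzero components of an elementary vector. It depends on $M$ alone. Our main result, Theorem 4.7, gives an $\epsilon$-solution in $O(\sqrt{1+\kappa}\,n^{3/2}\log(2n\chi))$ Newton iterations of a new algorithm. Since $|\phi(\mu,a,b)|\le2|\min\{a,b\}|+2\mu$, the same bound covers the criterion of [Src] that $\mu$ and the smoothing residual be small.

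Bounds that depend only on the matrix go back to Tardos [Tar86] for linear programming, a special case with $\kappa=0$. There the iteration counts are $O(n^{3.5}\log(\bar\chi+n))$ in [VY96] and $O(n^{2.5}\log n\log(\bar\chi^*+n))$ in [DHNV24]. Here $\bar\chi$ agrees with the circuit imbalance up to a factor $O(n)$, and $\bar\chi^*$ is its minimum over column scalings. The framework of [DNV20] uses $O(mn)$ calls to an approximate solver for $m$ constraints. These methods find exact solutions for real data, and the bound in [DHNV24] is scale invariant. We claim neither property. However, we need only $O(n)$ calls, because subproblems at different scales can be solved simultaneously. The resulting exponent $3/2$ is smaller than any we know of in such an iteration bound, even for linear programming.

Several tools are borrowed:

- Combining an approximate solver with proximity estimates based on circuits follows [Tar86, DNV20].
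- The enlarged problem (2.3) is from [KMNY91], and high-order steps with one factorization appear in [SWM98].
- Taking imaginary parts in Proposition 3.3 recalls the reality arguments for central curves in [DSV12].
- Combining two extreme vectors in Proposition 3.6 is close to an argument in [EV26].

The following facts follow by direct calculation (cf. [HIY00, Proposition 1]).

**Proposition 1.2.** *Let $\mu>0$, $h=\phi(\mu,a,b)/2$, $a'=a-h$ and $b'=b-h$.*

(i) *$a',b'>0$, $a'b'=\mu^2$, and $ab-\mu^2=h(a+b')=h(a'+b)$.*

(ii) *$\partial\phi/\partial a=2b'/(a'+b')$ and $\partial\phi/\partial b=2a'/(a'+b')$. Both lie in $(0,2)$.*

(iii) *$\phi(\mu,a-c,b-c)=\phi(\mu,a,b)-2c$.*

Products, quotients and functions of vectors are taken componentwise. The vector of ones is $e$, the norm $\|\cdot\|$ is Euclidean, and $\Phi(\mu,x,y)$ has components $\phi(\mu,x_i,y_i)$. We index $z=(x,y)$ by $\mathcal I=\{1,\dots,2n\}$. The index complementary to $k$ is $\bar k$, and $\{k,\bar k\}$ is a *pair*. We put $\Lambda=n\chi$ and
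$$\rho(S)=\min\{\|z_S\|:z\in\mathcal A\}\quad(S\subseteq\mathcal I),\qquad\rho(\emptyset)=0.$$
Arithmetic is exact. Square roots, integer powers and rounded logarithms count as single operations.

## 2 A multiscale smoothing algorithm for P\*(κ)-LCP

We first describe the smoothing procedure and then the algorithm that calls it.

**Newton steps.** For $\mu>0$ and $(x,y)\in\mathcal A$, put
$$h=\Phi(\mu,x,y)/2,\qquad x'=x-h,\qquad y'=y-h,\qquad \nu=\|h/x'+h/y'\|.$$
By Proposition 1.2, the Newton systems for $\Phi$ have the form
$$\Delta y=M\Delta x,\qquad y'\Delta x+x'\Delta y=g.\tag{2.1}$$
A *centering step* is the full Newton step for $\Phi=0$ with $\mu$ fixed. It corresponds to $g=-(x'+y')h$.

A *reduction step* of order $m$ and length $t$ solves (2.1) for $(\Delta x^j,\Delta y^j)$, $j=1,\dots,m$, with right-hand sides
$$g^1=-2\mu^2e,\qquad g^2=\mu^2e-\Delta x^1\Delta y^1,\qquad g^j=-\sum_{l=1}^{j-1}\Delta x^l\Delta y^{j-l}\quad(j\ge3).\tag{2.2}$$
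It then adds $\sum_{j\le m}t^j(\Delta x^j,\Delta y^j)$ to $(x,y)$ and replaces $\mu$ by $(1-t)\mu$. Either kind of step needs one factorization and counts as one *Newton iteration*.

**Procedure S.** The input is LCP$(q,M)$, a number $\gamma\ge\max\{2,n,\|Me\|,\|q\|\}$, and $\bar\mu\in[1/\gamma,\gamma]$. Let $r=12\gamma^5$. All steps act on the LCP of order $2n$ with variables $(x,s)$ and complementary variables
$$(Mx+q+s,\;2re-x).\tag{2.3}$$

**S0:** Let $\hat K:=1$.

**S1:** Let $\hat\nu:=1/(512\hat K)$, $m:=8+\log_2\hat K$ and $s_0:=4r\gamma/\hat\nu$. Start from $x:=re$, $s:=s_0e$, $\mu:=\sqrt{rs_0}$.

**S2:** While $\mu>\bar\mu$, take a reduction step of order $m$ and length $\min\{1/(16\sqrt{2n\hat K}),\,1-\bar\mu/\mu\}$, followed by a centering step. If $\nu>\hat\nu$ after such a centering step, go to S4.

**S3:** Take $\lceil\log_2(2\gamma^2)\rceil$ centering steps. If the iterate is positive and satisfies $\Phi\le0$ and $\|\Phi\|\le1/(2\gamma)$, return $(x,Mx+q)$.

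**S4:** If $\hat K\ge\gamma$, report failure. Otherwise let $\hat K:=4\hat K$ and go to S1.

**Levels.** The algorithm has a parameter $\theta$. Until the proof of Theorem 4.7 we assume
$$\theta\ge100\,n^3\chi^2.\tag{2.4}$$
Put $\Theta=\theta^3$ and $\epsilon_0=\theta^{-7}\epsilon$. The algorithm keeps integers $p_k$ $(k\in\mathcal I)$, called *levels*. The numbers $u_k=\epsilon_0\Theta^{p_k}$ will be upper bounds on the components of a solution. For an integer $p$, define from the current levels
$$f(p)=\min\big\{\ell\in\mathbb Z:\ \ell\ge\min\{p,0\},\ \ \rho(\{l:p_l\le p\})\le\epsilon_0\Theta^\ell\big\}.$$
This function is nondecreasing.

**Queries.** Levels are lowered by *queries*. A query is given by two integers $a\ge b$. It is *admissible* if

- (A1) $f(p_k)\le a+4$ and $f(p_{\bar k})\le b+4$ whenever $p_k\ge a$ and $p_{\bar k}\ge b$;
- (A2) either $a=b$, or no pair has both levels at least $a$.

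For an admissible query, put $\alpha=\epsilon_0\Theta^{a-1}$, $\beta=\epsilon_0\Theta^{b-1}$ and $J=\{k:p_k\ge a,\ p_{\bar k}\ge b\}$. If $a=b$, keep only the indices $k\in N$ in $J$. Then $J$ contains at most one member of each pair. A pair that does not meet $J$ is *idle*. Each member $j$ of an idle pair satisfies
$$u_j\le\alpha\quad\text{or}\quad u_{\bar j}\le\beta.\tag{2.5}$$
Let
$$\mathcal A_J=\{z\in\mathcal A:\ z_j/u_j+z_{\bar j}/u_{\bar j}=0\text{ for every idle pair}\}.$$
For $z\in\mathcal A_J$ write $X_k=z_k/\alpha$ and $Y_k=z_{\bar k}/\beta$ $(k\in J)$. We call $z$ a *witness* if
$$-4\theta e\le\Phi(\theta^2,X,Y)\le0.\tag{2.6}$$
With $\eta=\theta^{-34}$, the substitution
$$\xi=X+\eta Y+\theta e,\qquad\upsilon=Y+\theta e\tag{2.7}$$
turns $\mathcal A_J$ into a system $\upsilon=\tilde M\xi+\tilde q$ of order $|J|$ (Lemma 4.3).

To *execute* a family of queries, call Procedure S once on the direct sum of their systems, with $\bar\mu=\theta^2$ and $\gamma=\theta^{60}$. Recover $(X,Y)$ for each query from (2.7). Then, for each query and each $k\in J$, set
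$$p_{\bar k}:=\min\{p_{\bar k},b\}\ \text{ if }X_k\ge Y_k,\qquad p_k:=\min\{p_k,a\}\ \text{ otherwise}.\tag{2.8}$$
Queries with $J=\emptyset$ need no work. After $(a,b)$ has been executed,
$$\text{no }k\in\mathcal I\text{ has both }p_k>a\text{ and }p_{\bar k}>b.\tag{2.9}$$

**Choice of queries.** Suppose every pair has a level at most $D$. A *covering list* is a sequence of integer points $(a_i,b_i)$, $i=1,\dots,w$, with
$$a_1\ge\dots\ge a_w>D\ge b_w\ge\dots\ge b_1,$$
such that every $(p_k,p_{\bar k})$ with $p_k>D$ is componentwise at most some point of the list. Set $a_{w+1}=D$ and $b_0=-\infty$. For $i\le j$ define
$$Q(i,j)=\big(\max\{f(a_i)-4,\ a_{j+1}+1\},\ \max\{f(b_j)-4,\ b_{i-1}+1\}\big).$$
The interval $[i,j]$ is *short* if $f(a_i)\le a_j+4$ and $f(b_j)\le b_i+4$.

**Refinement.** Let $Z\subseteq\mathcal I$ contain one member of each pair, and put
$$V(z)=\max\Big\{\max_{l\in\mathcal I}(-z_l),\ \max_{l\in Z}z_l\Big\}.$$
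A point $z\in\mathcal A$ with $V(z)\le\epsilon$ is an $\epsilon$-solution.

Let $V(z)\le\delta$, $\tau=\theta^{-7}$ and $c=\min\{z/\delta,\theta e\}$. Let $\Pi$ be the orthogonal projector onto $\mathcal L^\perp$, and define
$$F(\xi)=\tfrac12\big(\|\Pi(\xi-c)\|^2+\|\xi_Z\|^2+\tau^2\|\xi-c\|^2\big)\qquad(\xi\in\mathbb R^{2n}).$$
To *refine* $(z,\delta)$, apply Procedure S to the monotone LCP $\upsilon=\nabla F(\xi)$ with $\bar\mu=\theta^{-8}$ and $\gamma=\theta^{60}$. Then replace $(z,\delta)$ by $(z+\delta(I-\Pi)(\xi-c),\ \theta^{-6}\delta)$.

We can now state the algorithm. We assume $q\ne0$, since otherwise $x=0$ is a solution.

**Algorithm.**

**Step 0:** Let $p_k:=\lceil\log_\Theta(\theta\|q\|/\epsilon_0)\rceil$ for all $k$.

**Step 1:** While some pair has two positive levels, perform the following *phase*.

> **step 1.1** Let $D$ be the least integer such that $(D,D)$ is admissible, namely $D=\max_k\min\{p_k+1,\,p_{\bar k}+1,\,f(p_k)-4\}$. Execute $(D,D)$. If no level exceeds $D$ afterwards, end the phase.
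>
> **step 1.2** List the distinct maximal elements of $\{(p_k,p_{\bar k}):p_k>D\}$ as a covering list. Partition its index set from left to right into *tiles*, each as long a short interval as possible. Execute the family of the queries $Q(i,j)$ over all tiles $[i,j]$.
>
> **step 1.3** Form a new list by replacing each tile $[i,j]$, whose query was $(a,b)$, with the two points $(a_i,b)$ and $(a,b_j)$. Recompute $f$. Execute the family of all $Q(i,j)$ with $j-i\le3$ for the new list.

**Step 2:** Let $Z$ contain one member of level at most $0$ from each pair. Let $z:=(0,q)$ and $\delta:=\|q\|$. Repeat the following *stage*, and stop with output $z$ as soon as $\delta\le\epsilon$.

> **step 2.1** Let $S:=\{l:z_l\le\theta^2\delta\}$. Suppose that $\rho(S)<\delta$ and that $z$ has no component in $(\theta^2\delta,\theta^5\delta]$. Then replace $z$ by the nearest point of $\mathcal A$ among those minimizing $\|z_S\|$, and let $\delta:=\rho(S)$.
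>
> **step 2.2** Refine $(z,\delta)$.

Step 1 finds a small member of each pair, and Step 2 constructs a point with this pattern.

## 3 Some basic properties

This section treats first the Newton steps and then the subspace $\mathcal L$. Condition 1.1(i) is assumed throughout.

**Proposition 3.1.**

(i) *If $c,d\ge0$ and $\sum_i\psi(c_i-d_i)\ge0$, then $e^Td\le Ke^Tc$.*

(ii) *For $c,d>0$ and any $g$, the system $\upsilon=M\xi$, $c\xi+d\upsilon=g$ has a unique solution. If $c_id_i$ does not depend on $i$, then $\|c\xi-d\upsilon\|\le\sqrt K\|g\|$.*

(iii) *If $(x,y)\ge0$ and $(\mathring x,\mathring y)\ge0$ differ by an element of $\mathcal L$, then $x^T\mathring y+\mathring x^Ty\le K(x^Ty+\mathring x^T\mathring y)$.*

(iv) *The matrix of (2.3) is $P_*(\kappa)$, and so is any direct sum of $P_*(\kappa)$ matrices.*

**Proof:** (i): We have $\psi(c_i-d_i)\le Kc_i-d_i$.

(ii): If $g=0$, then $\xi\upsilon=-(c/d)\xi^2$, so $\xi=0$ by (1.2) and (i). For the estimate, apply (i) to $4cd\,\xi\upsilon=g^2-(c\xi-d\upsilon)^2$.

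(iii): Apply (i) to $(x-\mathring x)(y-\mathring y)=(xy+\mathring x\mathring y)-(x\mathring y+\mathring xy)$.

(iv): For a direction $(\xi,\sigma)$ in (2.3), the products $\xi_i([M\xi]_i+\sigma_i)$ and $-\sigma_i\xi_i$ add up to $\xi_i[M\xi]_i$, and $\psi$ is subadditive. The claim on direct sums is immediate. ∎

**Proposition 3.2.** *Let $(x,y)\in\mathcal A$ and $\mu>0$.*

(i) *$\|\Phi\|\le\mu\nu$. If $(x,y)>0$, then $\nu\le2\|xy/\mu^2-e\|$, and $\Phi$ has the same signs as $xy-\mu^2e$.*

(ii) *If $\sqrt K\nu<1$, a centering step gives a positive point with $\Phi\le0$ and $\nu^+\le2K\nu^2$.*

**Proof:** (i): We have $1/x'_i+1/y_i'\ge2/\mu$, which gives the first claim. For a positive point, Proposition 1.2(i) gives the claim on signs. It also shows that $|h_i|/x_i'$ and $|h_i|/y_i'$ are at most $|x_iy_i/\mu^2-1|$.

(ii): Put $c=h/x'$, $d=h/y'$, $\xi=\Delta x/x'$ and $\upsilon=\Delta y/y'$. Then $\xi+\upsilon=-(c+d)$, and $\|\xi-\upsilon\|\le\sqrt K\nu$ by Proposition 3.1(ii). The new point is $(x'(e+\sigma),\,y'(e-\sigma))$ with $\sigma=(c-d+\xi-\upsilon)/2$. Since $c$ and $d$ have the same signs, $\|c-d\|\le\nu$, so $\|\sigma\|\le\sqrt K\nu<1$. The new products are $\mu^2(e-\sigma^2)$, and (i) applies. ∎

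The reduction step relies on the fact that the path with $\Phi$ held fixed extends to complex values of its parameter.

**Proposition 3.3.** *Let $x',y'>0$, $x'y'=\mu^2e$ and $r_0=1/(4\sqrt{Kn})$. There is a holomorphic map $g$ from a neighborhood of the disc $|t|\le r_0$ to $\mathbb C^n$, real for real $t$ and with $g(0)=0$, such that*
$$x'(t)=(1-t)x'\exp(g(t)),\qquad y'(t)=(1-t)y'\exp(-g(t))$$
*satisfy $y'(t)-y'=M(x'(t)-x')$. Moreover, $\|g(t)\|\le0.3$ for $|t|\le r_0/2$.*

**Proof:** For $x\in\mathbb C^n$ write $y=y'+M(x-x')$ and $W(x)=\sqrt x\sqrt y$, using principal roots. Define the open sets
$$\Omega=\{\omega\in\mathbb C^n:2\sqrt K\|\operatorname{Im}\omega\|<\min_i\operatorname{Re}\omega_i\},$$
$$U=\{x:\operatorname{Re}x>0,\ \operatorname{Re}y>0,\ W(x)\in\Omega\}.$$
The set $\Omega$ is convex. For $x\in U$, let $\omega=W(x)$ and $\zeta=(\log x-\log y)/2$. Then $x=\omega\exp\zeta$, $y=\omega\exp(-\zeta)$ and $|\operatorname{Im}\zeta_i|<\pi/2$. The identity $\sin(A+B)\sin(A-B)=\sin^2A-\sin^2B$ gives
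$$\operatorname{Im}x_i\operatorname{Im}y_i=(\operatorname{Im}\omega_i)^2-|\omega_i|^2\sin^2(\operatorname{Im}\zeta_i).$$
Since $\operatorname{Im}y=M\operatorname{Im}x$, Proposition 3.1(i) yields
$$\|\sin(\operatorname{Im}\zeta)\|\le\frac{\sqrt K\,\|\operatorname{Im}\omega\|}{\min_i|\omega_i|}<\frac12.\tag{3.1}$$
Thus $|\operatorname{Im}\zeta_i|<\pi/6$. Also $|\arg\omega_i|<\pi/6$, so all $x_i$ and $y_i$ have arguments in $(-\pi/3,\pi/3)$.

The map $W:U\to\Omega$ is proper. Indeed, Proposition 3.1(iii), applied to the real parts, gives $(y')^T\operatorname{Re}x\le K(\|\omega\|^2+n\mu^2)$, and $|x_i|\le2\operatorname{Re}x_i$. So the preimage of a compact subset of $\Omega$ is bounded. At any of its limit points we have $x_iy_i\ne0$, with both arguments in $[-\pi/3,\pi/3]$. Such a point lies in $U$, so the preimage is closed.

By (3.1), a preimage of a real $\omega$ is real. For a preimage of $\mu e$ we have $(x-x')(y-y')=-\mu^2(x-x')^2/(xx')$, so $x=x'$ by Proposition 3.1(i). The derivative of $W$ at $x'$ is nonsingular by Proposition 3.1(ii).

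We now use the following theorem [Rud80, Section 15.1]. A proper holomorphic map between connected open subsets of $\mathbb C^n$ is onto, all its regular values have the same number of preimages, and critical values have fewer. Apply it to the component of $U$ containing $x'$. The number of preimages is one, so there are no critical values, and $W$ has a holomorphic inverse on $\Omega$.

For $|t|\le r_0$, the point $\omega=(1-t)\mu e$ lies in $\Omega$. Let $\zeta(t)$ correspond to its preimage, and put $g(t)=\zeta(t)-\zeta(0)=\sum_{j\ge1}g_jt^j$. The $g_j$ are real. By (3.1), $\|\sin(\operatorname{Im}g)\|\le1/3$, and hence $\|\operatorname{Im}g\|\le\pi/9<0.35$. Parseval's identity on $|t|=r_0$ gives $\sum_j\|g_j\|^2r_0^{2j}\le2(0.35)^2$. For $|t|\le r_0/2$, the Cauchy–Schwarz inequality gives $\|g(t)\|\le0.35\sqrt{2/3}<0.3$. ∎

**Proposition 3.4.** *Let $\hat K\ge K$, $\hat\nu=1/(512\hat K)$, $2^{-m-1}\le\hat\nu$ and $0<t\le1/(16\sqrt{\hat Kn})$. If $\nu\le\hat\nu$, then $\nu\le\hat\nu$ holds again after a reduction step of order $m$ and length $t$ followed by a centering step.*

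**Proof:** Comparing coefficients in $x'(t)y'(t)=(1-t)^2\mu^2e$ shows that (2.2) computes the Taylor coefficients of the path in Proposition 3.3. On the circle $|t|=r_0/2$,
$$\|x'(t)/x'-(1-t)e\|\le\tfrac98(\exp(0.3)-1)<\tfrac12.$$
Cauchy's estimate gives $\|\Delta x^j/x'\|\le\frac12(2/r_0)^j$ for $j\ge2$. For our step length $t\le r_0/4$, the terms of order above $m$, divided by $x'$, therefore sum to at most $2^{-m-1}$ in norm.

The reduction step gives a point $\hat x$ equal to $x'(t)+h$ minus these terms. Since $x'(t)/x'\ge\frac{15}{16}\exp(-0.3)\,e\ge\frac23e$, we obtain
$$\|\hat x/x'(t)-e\|\le\tfrac32(\nu+2^{-m-1})\le3\hat\nu.$$
The same holds for $\hat y$. By Proposition 3.2(i), the new value of $\nu$ is at most $2(6\hat\nu+9\hat\nu^2)\le13\hat\nu$. The centering step reduces it to at most $338K\hat\nu^2\le\hat\nu$. ∎

We turn to the subspace $\mathcal L$. Every $v\in\mathcal L$ is a sum of at most $n=\dim\mathcal L$ elementary vectors that *conform* to $v$, meaning that each of their nonzero components has the sign of the corresponding component of $v$ [Roc69]. The next proposition contains proximity estimates of the kind used in [DNV20].

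**Proposition 3.5.**

(i) *For $v\in\mathcal L$ and $\delta\ge0$, there is $w\in\mathcal L$ such that $\|w\|_\infty\le\Lambda\delta$, each $w_l$ lies between $0$ and $v_l$, and $|w_l|\ge\min\{|v_l|,\delta\}$. We call $w$ a truncation of $v$ at $\delta$.*

(ii) *If $z\in\mathcal A$ and $z_S\ge0$, there is $z^\flat\in\mathcal A$ with $0\le z^\flat_l\le\min\{z_l,2\Lambda\rho(S)\}$ for $l\in S$.*

(iii) *Suppose in addition that $u>0$, $\sigma>0$, $S=\{l:u_l\le\sigma\}$ and $z_S\le u_S$. Then $z^\flat$ can be chosen so that $|z_l^\flat-z_l|\le\Lambda\min\{u_l,\sigma\}$ for all $l$.*

**Proof:** (i): Multiply each vector $g$ of a conforming decomposition of $v$ by $\min\{1,\ \delta/\min_{g_l\ne0}|g_l|\}$, and add the results. Each summand now has components at most $\chi\delta$ in absolute value. If no summand that is nonzero at $l$ was shortened, then $w_l=v_l$. Otherwise $|w_l|\ge\delta$.

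(ii): Let $z^\circ\in\mathcal A$ attain $\rho=\rho(S)$. Let $w$ be a truncation of $z-z^\circ$ at $\rho$, and put $z^\flat=z^\circ+w$. For $l\in S$ we have $z_l-z_l^\circ\ge-\rho$. If $z_l-z^\circ_l\le\rho$, then $z^\flat_l=z_l$. Otherwise $\rho\le w_l\le z_l-z_l^\circ$, so $0\le z_l^\flat\le z_l$. In both cases $z_l^\flat\le(1+\Lambda)\rho$.

(iii): Replace $z^\flat-z$ by a truncation of it at $\sigma$. Its components in $S$ do not change, because they are at most $u_l\le\sigma$ in absolute value. ∎

The following is a form of (1.2) that compares the two members of a pair separately. It allows us to work at two scales $\alpha$ and $\beta$ whose ratio is arbitrary.

**Proposition 3.6.** *Let $v\in\mathcal L$ and $v_kv_{\bar k}<0$. Then some $j\in\mathcal I$ satisfies*
$$v_jv_{\bar j}>0,\qquad|v_j|\ge|v_k|/\Lambda,\qquad|v_{\bar j}|\ge|v_{\bar k}|/\Lambda.$$
*Consequently $K\le n^3\chi^2$.*

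**Proof:** By symmetry, assume $|v_k|\ge|v_{\bar k}|$. From a conforming decomposition of $v$, choose $g$ and $h$ with $|g_k|\ge|v_k|/n$ and $|h_{\bar k}|\ge|v_{\bar k}|/n$. Then $|v_l|\ge|v_k|/\Lambda$ on $\operatorname{supp}g$, and $|v_l|\ge|v_{\bar k}|/\Lambda$ on $\operatorname{supp}g\cup\operatorname{supp}h$. It therefore suffices to find $j\in\operatorname{supp}g$ with $\bar j\in\operatorname{supp}g\cup\operatorname{supp}h$ and $v_jv_{\bar j}>0$.

Suppose there is none, and put $w=tg+h$ with $t>0$. Every positive product $w_jw_{\bar j}$ then equals $h_jh_{\bar j}$, which does not depend on $t$. But $w_kw_{\bar k}\le t\,g_kh_{\bar k}\to-\infty$ as $t\to\infty$. This contradicts (1.2).

Finally, each of the at most $n$ negative products $v_kv_{\bar k}$ is bounded in absolute value by $\Lambda^2$ times a positive one. So (1.2) holds with $n\Lambda^2$ in place of $K$. ∎

In particular, (2.4) implies that $n$, $K$ and $n\Lambda^2$ are all at most $\theta/100$.

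## 4 Complexity analysis of the multiscale algorithm

We begin with the cost of one call of Procedure S.

**Lemma 4.1.** *Let $M$ be $P_*(\kappa)$.*

(i) *Procedure S stops after $O(\sqrt{Kn}\log\gamma)$ Newton iterations, each with $O(\log(2+\kappa))$ back substitutions.*

(ii) *Suppose $K\le\gamma$, and that $\mathcal A$ contains a point $(\mathring x,\mathring y)$ with components in $[0,\gamma]$. Then the procedure returns $(x,y)\in\mathcal A$ with*
$$x>0,\qquad\Phi(\bar\mu,x,y)\le0,\qquad\|\Phi(\bar\mu,x,y)\|\le1/\gamma.$$

**Proof:** (i): The starting point in S1 is positive. Its vector of products, divided by $\mu^2$, differs from $e$ by $\|rMe+q\|/s_0\le\hat\nu/2$ in norm. Hence $\nu\le\hat\nu$.

Suppose $\hat K\ge K$. By Propositions 3.1(iv) and 3.4, the test in S2 never fails. By Proposition 3.2, each step of S3 at least halves $\nu$, and the test in S3 succeeds. So $\hat K<4K$ throughout, and also $\hat K<4\gamma$ by S4.

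The initial ratio $\mu/\bar\mu$ is thus $\gamma^{O(1)}$, and a run with a given $\hat K$ takes $O(\sqrt{\hat Kn}\log\gamma)$ iterations. The sum over the values of $\hat K$ is geometric.

(ii): A run can fail only if $\hat K<K\le\gamma$, so no failure is reported. The final iterate for (2.3) is positive, with products at most $\bar\mu^2\le\gamma^2$. Compare it with the point $(\mathring x,0)$, whose complementary variables are $(\mathring y,\,2re-\mathring x)$. Proposition 3.1(iii) gives
$$r\|s\|_1\le K(2n\gamma^2+n\gamma^2)\le3\gamma^4,$$
so $\|s\|\le1/(4\gamma)$. By Proposition 1.2(ii), replacing $y+s$ by $y$ decreases $\Phi$, by at most $2\|s\|$ in norm. ∎

From now on Condition 1.1 holds, and $z^*$ denotes a fixed solution of (1.1) of minimal support. It is the only point of $\mathcal A$ that vanishes outside its support, since otherwise a move along a line would shrink the support. Proposition 3.5(ii) with $S=\mathcal I$ therefore gives $\|z^*\|_\infty\le2\Lambda\|q\|$. So after Step 0,
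$$z^*\le u.\tag{4.1}$$
The next three lemmas show that Step 1 is well defined and preserves (4.1).

**Lemma 4.2.** *Assume (4.1), and let $z$ be a witness for an admissible query. For $k\in J$, we have $z^*_{\bar k}\le\Theta\beta$ if $X_k\ge Y_k$, and $z_k^*\le\Theta\alpha$ otherwise. Hence (2.8) preserves (4.1).*

**Proof:** By (2.6) and Proposition 1.2, there are $X',Y'>0$ with
$$X'Y'=\theta^4e,\qquad X-X'=Y-Y'\in[-2\theta,0]^J.$$
Put $v=z-z^*\in\mathcal L$. We claim that every $j\in\mathcal I$ with $v_jv_{\bar j}>0$ satisfies
$$|v_j|\le3\theta\alpha\quad\text{or}\quad|v_{\bar j}|\le3\theta\beta\quad\text{or}\quad v_jv_{\bar j}\le\theta^4\alpha\beta.\tag{4.2}$$

If the pair of $j$ is idle, then $v_j/u_j+v_{\bar j}/u_{\bar j}\in[-1,0]$, because $z^*$ is complementary and satisfies (4.1). The two terms have the same sign, so $|v_j|\le u_j$ and $|v_{\bar j}|\le u_{\bar j}$. Now (2.5) gives (4.2).

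Otherwise the pair is $\{l,\bar l\}$ with $l\in J$. There are three cases.

- Both components of $v$ are positive. Then $v_lv_{\bar l}\le\alpha\beta X_l'Y_l'=\theta^4\alpha\beta$.
- Both are negative and $z^*_{\bar l}=0$. Then $|v_{\bar l}|\le2\theta\beta\le2\theta\alpha$, which covers both $j=l$ and $j=\bar l$.
- Both are negative and $z^*_l=0$. Then $|v_l|\le2\theta\alpha$, which covers $j=l$, and also $j=\bar l$ if $a=b$. If $a>b$, then (A2) gives $z^*_{\bar l}\le\alpha$, so $|v_{\bar l}|\le\alpha+2\theta\beta\le3\theta\alpha$.

This proves (4.2).

Now let $k\in J$ with $v_kv_{\bar k}<0$, and put $A=|v_k|/\alpha$ and $B=|v_{\bar k}|/\beta$. By Proposition 3.6 and (4.2),
$$A\le3\Lambda\theta\quad\text{or}\quad B\le3\Lambda\theta\quad\text{or}\quad AB\le\Lambda^2\theta^4.\tag{4.3}$$
Suppose $X_k\ge Y_k$ and $z^*_{\bar k}>\theta^3\beta$. Then $X_k'\ge\theta^2\ge Y_k'$ and $z_k^*=0$. It follows that $v_k>0>v_{\bar k}$, with $A\ge\theta^2-2\theta\ge\theta^2/2$ and $B\ge\theta^3-\theta^2\ge\theta^3/2$. Since $\Lambda^2\le\theta/100$, this contradicts (4.3). The case $X_k<Y_k$ is the same with $A$ and $B$ exchanged. ∎

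**Lemma 4.3.** *Assume (4.1). For a family of admissible queries with $\sum|J|\le10n$, the call of Procedure S returns a witness for each query in $O(\sqrt{Kn}\log\theta)$ Newton iterations.*

**Proof:** Fix a query with $J\ne\emptyset$. By Proposition 3.1(ii), each $\xi$ in (2.7) comes from exactly one $z\in\mathcal A_J$. So $\tilde M$ and $\tilde q$ are well defined.

Consider a direction $v$ of $\mathcal A_J$, with corresponding changes $\Delta X,\Delta Y,\Delta\xi,\Delta\upsilon$. Its products on idle pairs are nonpositive, so $\sum_J\psi(\Delta X_k\Delta Y_k)\ge0$. Since $\Delta\xi\,\Delta\upsilon\ge\Delta X\,\Delta Y$, the matrix $\tilde M$ is $P_*(\kappa)$. Proposition 3.1(i) also gives $\|\Delta X-\eta\Delta Y\|\le\sqrt K\|\Delta\xi\|$. Hence $\|\tilde M\|\le\sqrt K/\eta\le\theta^{35}/10$.

Next we construct a positive point of moderate size for this system. Suppose first that $a>b$. Put $\sigma_1=\max_Ju_k$ and $\sigma_2=\max_Ju_{\bar k}$, so that $\sigma_2\le\alpha<\sigma_1$ by (A2). Let $S_i=\{l:u_l\le\sigma_i\}$. By (A1), $\rho(S_1)\le\Theta^5\alpha$ and $\rho(S_2)\le\Theta^5\beta$. Apply Proposition 3.5(iii) to $z^*$ with $\sigma_1$, and then to the result with $\sigma_2$. We obtain $\hat z\in\mathcal A$ with $|\hat z|\le3\Lambda u$ and
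$$\hat z_k/\alpha,\ \ \hat z_{\bar k}/\beta\ \in\ [-\Lambda,\ 2\Lambda\Theta^5+\Lambda]\qquad(k\in J).$$
If $a=b$, a single application with $\sigma=\max_J\max\{u_k,u_{\bar k}\}$ gives the same conclusion.

By Proposition 3.1(ii), there is $v\in\mathcal L$ with $\hat z+v\in\mathcal A_J$ and $v_k/\alpha+v_{\bar k}/\beta=0$ for $k\in J$. A positive product $v_jv_{\bar j}$ can occur only on an idle pair. There $|v_j|\le6\Lambda u_j$ and $|v_{\bar j}|\le6\Lambda u_{\bar j}$. Proposition 3.6 and (2.5) now give
$$|v_k|/\alpha=|v_{\bar k}|/\beta\le6\Lambda^2\qquad(k\in J).$$
The coordinates $X,Y$ of $\hat z+v$ therefore lie in $[-\theta/10,\ \theta^{16}/10]$. Its image $(\mathring\xi,\mathring\upsilon)$ under (2.7) has components in $[1,\theta^{16}/2]$.

The direct sum of all the systems has order at most $\theta/10$. It inherits the bound on $\|\tilde M\|$ and has such a point, so $\|\tilde Me\|$ and $\|\tilde q\|$ are at most $\theta^{52}$. Lemma 4.1 applies with $\gamma=\theta^{60}$. It returns $(\xi,\upsilon)$ with $-e\le\Phi\le0$, where $\Phi=\Phi(\theta^2,\xi,\upsilon)$.

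Subtract $\Phi/2$ from both vectors of $(\xi,\upsilon)$ and from both vectors of $(\mathring\xi,\mathring\upsilon)$, and apply Proposition 3.1(iii). This gives
$$\upsilon_k\le K(\theta/10)(\theta^4+\theta^{32})\le\theta^{34}/2.$$
Also $\upsilon_k\ge-1$, so $|\eta Y_k|\le1$. By Proposition 1.2(ii) and (iii),
$$\phi(\theta^2,X_k,Y_k)=\phi(\theta^2,\xi_k-\eta Y_k,\upsilon_k)-2\theta\in[-2\theta-3,\,-2\theta+2].$$
This implies (2.6). ∎

**Lemma 4.4.** *Assume (4.1) at the start of a phase. Then all queries of the phase are admissible, and each of its families satisfies $\sum|J|\le10n$. The list formed in step 1.3 is a covering list, and each of its points is at most an old point from the same tile.*

**Proof:** The query of step 1.1 is admissible by definition. After it, every pair has a level at most $D$, by (2.9). By Lemmas 4.2 and 4.3, (4.1) remains valid as we go through the three steps. It implies $f(p)\le p+1$.

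Let $(a,b)=Q(i,j)$ for a covering list. Then $a\ge D+1\ge b$, and (A2) holds. Let $p_k\ge a$ and $p_{\bar k}\ge b$. Then $p_k>a_{j+1}\ge D$ and $p_{\bar k}>b_{i-1}$. So every list point that dominates $(p_k,p_{\bar k})$ has its index in $[i,j]$. In particular $p_k\le a_i$ and $p_{\bar k}\le b_j$, and (A1) follows from the monotonicity of $f$.

The tiles are disjoint, and an index belongs to at most ten intervals with $j-i\le3$. Since each pair has at most one level above $D$, this bounds $\sum|J|$ by $n$ in step 1.2 and by $10n$ in step 1.3.

Intervals consisting of one index are short, so the tiles exist. The list in step 1.2 is strictly monotone in both coordinates. Hence the query $(a,b)$ of a tile $[i,j]$ satisfies
$$a_{j+1}<a\le a_j,\qquad b_{i-1}<b\le b_i.$$
The new list is therefore monotone, with $(a_i,b)\le(a_i,b_i)$ and $(a,b_j)\le(a_j,b_j)$. By (2.9), a point $(p_k,p_{\bar k})$ that was dominated by a point of this tile is now at most $(a_i,b)$ or at most $(a,b_j)$. ∎

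To count phases, we measure levels on a compressed scale that ignores the gaps between the magnitudes of the components of $z^*$.

**Lemma 4.5.** *Step 1 ends after at most $8n+1$ phases.*

**Proof:** Let $\Sigma$ consist of all nonpositive integers and the numbers $\lceil\log_\Theta(z_k^*/\epsilon_0)\rceil$ with $z_k^*>0$. Call an integer $\ell$ *marked* if $\sigma-3\le\ell\le\sigma$ for some $\sigma\in\Sigma$. Define $\lambda:\mathbb Z\to\mathbb Z$ by $\lambda(0)=0$ and
$$\lambda(\ell)-\lambda(\ell-1)=\begin{cases}1&\text{if }\ell\text{ is marked},\\0&\text{otherwise}.\end{cases}$$
Since $z^*$ has at most $n$ positive components, $\lambda\le4n$. At all times,
$$\lambda(p)\le\lambda(a)+3\quad\Longrightarrow\quad f(p)\le a+4.\tag{4.4}$$
To see this, let $\sigma$ be the largest element of $\Sigma$ that is at most $p$. By (4.1), $z_l^*\le\epsilon_0\Theta^\sigma$ whenever $p_l\le p$, so $f(p)\le\sigma+1$. If $\sigma\ge a+4$, then $(a,p]$ contains four marked integers, contrary to the hypothesis of (4.4).

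Let $\Psi=\max_k\{\lambda(p_k)+\lambda(p_{\bar k})\}$. We have $\Psi\le8n$, and $\Psi\ge0$ as long as Step 1 continues. It suffices to show that each phase decreases $\Psi$.

Let $\Psi$ denote the value at the start of a phase, and take any pair attaining it, with $p_k\ge p_{\bar k}$. Let $a^*$ and $b^*$ be the largest integers with
$$\lambda(a^*)=\lambda(p_k)-1,\qquad\lambda(b^*)=\lambda(p_{\bar k})-1.$$
Then $a^*\ge b^*$. We show that (2.9) holds for $(a^*,b^*)$ at the end of the phase. Since levels never increase, this pair then contributes at most $\Psi-1$, which proves the lemma.

Consider a point $(P,P')\ge(a^*,b^*)$ with $\lambda(P)+\lambda(P')\le\Psi$. It has $\lambda(P)\le\lambda(a^*)+2$ and $\lambda(P')\le\lambda(b^*)+2$, so (4.4) gives
$$f(P)\le a^*+4,\qquad f(P')\le b^*+4.\tag{4.5}$$
By Lemma 4.4, this applies to the points of both lists of the phase that are at least $(a^*,b^*)$.

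*Step 1.1.* Put $c=\max\{a^*-1,b^*\}$. If $p_l,p_{\bar l}\ge c$, then $\lambda(p_l)\le\Psi-\lambda(b^*)\le\lambda(c)+3$. By (4.4), $(c,c)$ is admissible, so $D\le c$. If $a^*=b^*$, the claim follows from (2.9) for $(D,D)$. Otherwise $D<a^*$, which we assume from now on. If the phase ends here, the claim is trivial.

*Step 1.2.* The list points that are at least $(a^*,b^*)$ form an interval, possibly empty. By (4.5) it is short. Subintervals of short intervals are short, and each tile is as long as possible. Hence this interval meets at most two tiles.

*Step 1.3.* By Lemma 4.4, at most four points of the new list are at least $(a^*,b^*)$. If there is none, the claim holds because the list is a covering list. Otherwise they form an interval $[i,j]$ with $j-i\le3$, $a_{j+1}<a^*$ and $b_{i-1}<b^*$. Together with (4.5), this gives $Q(i,j)\le(a^*,b^*)$. This query is executed, and the claim follows from (2.9). ∎

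At the end of Step 1 we have $z^*_l\le\epsilon_0$ for all $l\in Z$.

**Lemma 4.6.** *Step 2 maintains $z\in\mathcal A$ and $V(z)\le\delta$. It stops after at most $n$ refinements, each taking $O(\sqrt n\log\theta)$ Newton iterations.*

**Proof:** We first show that a refinement moves $z$ by at most $\theta\delta$ and gives $V\le\theta^{-6}\delta$. Since $\delta>\epsilon$, we have $z_l^*\le\tau\delta$ for $l\in Z$.

Let $w$ be a truncation of $z^*-z$ at $\delta$. Because $V(z)\le\delta$, we have $z+w\ge0$ and $(z+w)_Z\le z_Z^*$. Thus $\xi^\circ=c+w/\delta$ satisfies $0\le\xi^\circ\le2\theta e$ and
$$2F(\xi^\circ)\le(n+2n\Lambda^2)\tau^2.$$
The minimizer of $F$ over $\xi\ge0$ therefore lies within $\theta/2$ of $c$. Together with its gradient, it is a feasible point for the LCP with components at most $\theta^2$. So Lemma 4.1 applies, with $\kappa=0$.

The output satisfies $\xi>0$, $\xi\upsilon\le\bar\mu^2e$ and $\upsilon\ge-e/\gamma$. By convexity,
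$$F(\xi)\le F(\xi^\circ)+\upsilon^T(\xi-\xi^\circ)\le F(\xi^\circ)+2n\theta^{-16}+4n\theta^{-59}.$$
Hence $2F(\xi)\le\theta^2\tau^2/4$. It follows that $\|\xi-c\|\le\theta/2$, and that $\|\Pi(\xi-c)\|$ and $\|\xi_Z\|$ are at most $\theta\tau/2$. The new point $z^+$ satisfies
$$z^+/\delta\ge\xi-\Pi(\xi-c),$$
with equality on $Z$. This proves both assertions about a refinement.

Next suppose that step 2.1 changes $z$. Let $z^\circ$ attain $\rho(S)$. The components of $z^\circ-z$ in $S$ are at most $2\theta^2\delta$ in absolute value. Truncating $z^\circ-z$ at this value shows that $z$ moves by at most $2\sqrt{2n}\,\Lambda\theta^2\delta\le\theta^3\delta$. The components outside $S$ exceeded $\theta^5\delta$, so they remain above $\theta^2\delta$. Since $Z\subseteq S$, the new point has $V\le\rho(S)$.

Finally, we show that each completed stage enlarges the set $E=\{l:z_l>\theta^5\delta\}$. Let $\delta_1$ be the value of $\delta$ after step 2.1. After the refinement, $E=\{l:z_l>\delta_1/\theta\}$. The components outside $S$ are then at least $(\theta^2-\theta)\delta_1$, so the new set $E$ contains $\mathcal I\setminus S$, which contains the old one.

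If $z$ had a component in $(\theta^2\delta,\theta^5\delta]$, the latter inclusion is strict. Otherwise $\rho(S)\ge\delta_1$, so the new point has $|z_l|\ge\delta_1/\sqrt{2n}>\delta_1/\theta$ for some $l\in S$. This component is positive, because $V\le\theta^{-6}\delta_1$. Thus $E$ grows in both cases. Since $E\cap Z=\emptyset$, it can grow at most $n$ times. ∎

**Theorem 4.7.** *Suppose that Condition 1.1 holds, and let $\epsilon>0$.*

(i) *If $\theta\ge100n^3\chi^2$, the algorithm finds an $\epsilon$-solution with at most $25n+3$ calls of Procedure S and $O(n^4)$ further operations.*

(ii) *Without knowledge of $\kappa$ or $\chi$, an $\epsilon$-solution is found in*
$$O\big(\sqrt{1+\kappa}\;n^{3/2}\log(2n\chi)\big)$$
*Newton iterations. Each iteration factorizes one matrix of order $O(n)$ and uses $O(\log(2+\kappa))$ back substitutions.*

(iii) *If $M$ and $q$ are integral, an exact solution of (1.1) is found within the bound of (ii).*

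**Proof:** (i): By Lemmas 4.2–4.6, the output is an $\epsilon$-solution and there are at most $3(8n+1)+n$ calls.

It remains to check that $O(n^3)$ operations suffice between calls. The values $\rho(\{l:p_l\le p\})$ come from nested least-squares problems, which are updated in $O(n^2)$ operations per added row. All systems (2.7) of one family are obtained from a single inverse, that of the system
$$v\in\mathcal L,\qquad v_j/u_j+v_{\bar j}/u_{\bar j}=g_j\quad(j\in N).$$
Indeed, $\mathcal A_J$ is parametrized by the right-hand sides on the pairs that meet $J$, so each system needs $O(|J|^3)$ additional operations. Step 2 uses a bounded number of projections per stage.

(ii): Run the algorithm with $\theta=(100n^3)^{2^j}$ for $j=0,1,\dots$. Abandon an attempt as soon as one of the following occurs:

- a tile cannot be formed, a query is not admissible, or a family has $\sum|J|>10n$;
- the input requirements of Procedure S fail, or it reports failure;
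- more than $8n+1$ phases or more than $n$ refinements are needed;
- the output is not an $\epsilon$-solution.

The matrices passed to Procedure S are $P_*(\kappa)$ for every $\theta$. So by Lemma 4.1(i), each attempt takes $O(n\sqrt{Kn}\log\theta)$ Newton iterations. By (i), an attempt satisfying (2.4) succeeds. The values of $\log\theta$ double, and their sum up to the first such attempt is $O(\log(2n\chi))$.

(iii): The columns of $(M,-I)$ indexed by the support of $z^*$ are linearly independent. By Cramer's rule and Hadamard's inequality, every positive component of $z^*$ is at least
$$\epsilon:=\prod_{i\in N}(1+\|M_i\|)^{-1},$$
where $M_i$ is the $i$-th row of $M$. Use this $\epsilon$ in Step 1. Then $z_Z^*=0$.

The proof of Lemma 4.6 used $\delta>\epsilon$ only to obtain $z_l^*\le\tau\delta$ on $Z$, which now holds for every $\delta>0$. We may therefore continue Step 2 until $\delta=0$, and this happens after at most $n$ refinements. The resulting point is nonnegative and vanishes on $Z$. In (ii), accept only exact solutions. ∎

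## 5 Concluding remarks

We have shown that a feasible $P_*(\kappa)$-LCP can be solved to any accuracy in $O(\sqrt{1+\kappa}\,n^{3/2}\log(2n\chi))$ Newton iterations of a smoothing method. In comparison with [Src], the bound contains neither $\epsilon$ nor a quantity depending on $q$ or an initial point, and no interior point is assumed.

When the accuracy and the data are moderate, a single call of Procedure S is cheaper. Let $\epsilon\le1$, and let $\gamma\ge2$ bound $n$, $K$, $\|Me\|$, $\|q\|$, $1/\epsilon$ and the components of some feasible point. Lemma 4.1 then gives $\|\Phi(\epsilon,x,y)\|\le\epsilon$ in $O(\sqrt{(1+\kappa)n}\,\log\gamma)$ Newton iterations. In the number of factorizations, this replaces the factor $\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\}$ of [MVV26] by $\sqrt{(1+\kappa)n}$. The number of back substitutions is larger by a factor $O(\log(2+\kappa))$. Theorem 4.7 shows that $\log\gamma$ can in turn be replaced by $n\log(2n\chi)$, however large $\gamma$ is.

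Our results concern a new algorithm and do not improve the bound for the algorithm of [Src] itself. We have not analyzed bit complexity. We leave open whether $\chi$ can be replaced by a scale-invariant quantity.
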